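# The Minimum Time Headway of Vehicle Platoons With Bounded Inputs and Noisy On-Board Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Gu and Dai showed that on-board sensors suffice for string stability of third-order vehicles at every positive time headway, if measurements are exact and inputs unconstrained. We find the least headway when inputs are bounded and the distance and velocity difference carry bounded worst-case noises. The platoon starts from a known equilibrium, shares a clock, and follows a leader with a smaller input bound and unrestricted velocity. For identical followers, some causal on-board law bounds the distance errors uniformly in the platoon length if and only if $h\ge h^*=\phi+\theta$. Here $\phi$ is the input delay, and $\theta$ is the time a full input needs to move a vehicle beyond the noise level. Below $h^*$, the optimal error grows linearly with the length, and we give the exact constant. Above $h^*$, each follower after the first can decode its predecessor's input from its motion and replay it, so that noise does not accumulate. For heterogeneous followers, uniform bounds are achievable exactly when the total headway deficit of the first $n$ followers is at most of order $\sqrt n$. Without input delay, we also find the threshold under uncertain lags and bounded disturbances.

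## 1. Introduction

The time headway of a platoon limits the traffic that a lane can carry, so one wants the smallest headway compatible with string stability. Most known bounds concern a particular controller. For a three-gain law with acceleration feedforward gain $k_a<1$ and actuation delay at most $\phi$, Ma, Pagilla and Darbha (2025) obtain the bound $2\phi/(1+k_a)$. Wijnbergen, de Haan and Lefeber (2025) obtain $2\phi$ for a delayed headway policy. Middleton and Braslavsky (2010) give limitations for broad classes of linear controllers.

Wireless links can fail, which motivates laws that use on-board sensors only (Ploeg et al., 2015). Liu, Li, Gu and Dai (2020) estimate the predecessor's acceleration with an extended state observer. For the ideal linear model, they prove $\mathcal L_2$ string stability at every positive headway. They also note that bounded sensing noises cause bounded errors, but their argument gives no bound uniform in the platoon length. Vargas et al. (2024) treat stochastic noise in long linear platoons. Trakas, Bechlioulis and Berger (2026) obtain length-independent bounds under input constraints, with exact measurements and a sufficiently large headway. The closest result for nonlinear controllers is that of Farnam and Sarlette (2018). They rule out string stability under input disturbances for identical controllers with constant spacing, using the finite propagation speed imposed by a fixed sampling period. To our knowledge, the least headway that noisy sensors permit over all controllers has not been determined.

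We determine it for the third-order model with bounded inputs and bounded worst-case noises. The platoon starts from a known equilibrium and has a common clock. Each follower measures its own motion exactly. The leader's input bound $U_0$ is smaller than that of the followers, and its velocity is unrestricted. Control laws may be nonlinear, time-varying, different for each vehicle and of unlimited bandwidth.

For identical followers with input bound $U$, the least headway that allows length-independent error bounds is $h^*=\phi+\theta$, with $\theta$ given by (4). The optimal worst-case distance error $E_N$ among $N$ followers satisfies

$$\lim_{N\to\infty}\frac{E_N}{N}=\frac{U_0(U+U_0)}{2(U-U_0)}\,(h^*-h)_+^2 .$$

For heterogeneous followers with known, uniformly bounded parameters, length-independent bounds are achievable if and only if $\sum_{i\le n}(\phi_i+\theta_i-h_i)\le C\sqrt n$ for some constant $C$. For $\phi=0$, we also find the threshold for identical followers with uncertain lags and bounded disturbances.

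The lower bound comes from a noise that imitates a pure delay of length $\theta$. It combines a propagation argument in the spirit of Farnam and Sarlette with the kind of indistinguishability used for noisy differentiation (Levant, 1998). The quantity $1/h^*$ is a worst-case counterpart of the information velocity of a relay chain (Huleihel, Polyanskiy and Shayevitz, 2019).

The upper bound uses each vehicle's motion as a digital message. Signaling through control actions goes back to Witsenhausen (1968); see also Grover and Sahai (2010). Removing noise at every stage is the principle of regenerative repeaters (Oliver, Pierce and Shannon, 1948). Following a time-shifted trajectory appears in Newell (2002) and Besselink and Johansson (2017). Our contribution is that the two bounds meet, although one constrained input must both carry the message and move the vehicle.

Section 2 states the problem and Section 3 describes the control law. Section 4 gives the main theorems, and Section 5 treats uncertain models. Section 6 contains an example and Section 7 concludes. Proofs are in the appendices.

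We write $x_+=\max\{x,0\}$ and $\|f\|=\sup_t|f(t)|$. The exponential distribution with mean $c$ is denoted by $\pi_c$, and $\pi_0$ is the unit mass at zero. Thus $\pi_c*f$ is the response of $1/(1+cs)$ to $f$. The function $\mathrm{sat}$ clips its argument to $[-1,1]$. Time is measured in seconds.

## 2. Problem formulation

Vehicle $0$ is the leader, and a platoon of length $N$ consists of the leader and the first $N$ vehicles of a given sequence of followers. The dynamics are

$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+w_i,\qquad w_i(t)=u_i(t-\phi_i),\qquad |u_i|\le U_i, \tag{1}$$

with $\phi_0=0$. Before $t=0$, all inputs vanish and the platoon cruises at a known velocity with the expected distances $r+h_iv_i$. We subtract this motion from all variables. Every signal then vanishes for $t<0$, and the inter-vehicle distance error is

$$e_i=p_{i-1}-p_i-h_iv_i. \tag{2}$$

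Follower $i$ measures $v_i$ and $a_i$ exactly. It measures the distance and the velocity difference to its predecessor with measurable noises $\xi_i=(\xi_i^p,\xi_i^v)$. Since $p_i=\int_0^t v_i$, these two measurements are equivalent to

$$m_i=(m_i^p,m_i^v)=(p_{i-1},v_{i-1})+\xi_i,\qquad |\xi_i^p|\le\nu_i^p,\quad |\xi_i^v|\le \nu_i^v. \tag{3}$$

**Assumption 1.** The parameters $\tau_i,\nu_i^p,\nu_i^v>0$ and $\phi_i,h_i\ge0$ are bounded above uniformly in $i$. Moreover, $0<U_0<\underline U\le U_i\le\overline U$ for $i\ge1$.

An *on-board law* for follower $i$ is any map from $m_i$ to a measurable input with $|u_i|\le U_i$, such that $u_i(t)$ depends only on $m_i$ on $[0,t]$. Every well-posed causal feedback of the on-board measurements that respects the input bound induces such a map. The laws may depend on time and on all model parameters.

A *scenario* is a choice of a measurable leader input and of noises within their bounds. Define

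$$E_N=\inf_{\text{laws}}\ \sup_{\text{scenarios}}\ \max_{1\le i\le N}\|e_i\| .$$

By causality, $E_N$ is unchanged if $u_0$ is required to vanish after a finite time. The platoon is *string stabilizable* if $\sup_N E_N<\infty$. This asks less than a bounded first error together with $\|e_i\|\le\|e_{i-1}\|$, so our lower bounds also apply to that form of $\mathcal L_\infty$ string stability.

The laws are *quiet* if $u_0\equiv0$ implies $u_i\equiv0$ for all $i$ and all admissible noises. The platoon is *homogeneous* if all followers have the same parameters $\tau,\phi,U,h$ and $\nu=(\nu^p,\nu^v)$.

The position response of (1) to a unit step in $w_i$ is

$$\psi_\tau(t)=t^2/2-\tau t+\tau^2(1-e^{-t/\tau}),\qquad t\ge0,$$

with $\tau=\tau_i$. Its derivatives $\dot\psi_\tau$ and $\ddot\psi_\tau$ are positive for $t>0$. Define the *detection time*

$$\theta(\tau,U,\nu)=\max\{t\ge0:\ U\psi_\tau(t)\le\nu^p,\ \ U\dot\psi_\tau(t)\le\nu^v\}. \tag{4}$$

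It is continuous in its arguments and decreasing in $U$. Put $\theta_i=\theta(\tau_{i-1},U_{i-1},\nu_i)$ and

$$T_n=\sum_{i=1}^n(\phi_i+\theta_i),\qquad H_n=\sum_{i=1}^n h_i,\qquad D_n=T_n-H_n,\qquad \Lambda_N=\max_{1\le n\le N}\frac{(D_n)_+^2}{n}.$$

We call $D_n$ the headway deficit of the first $n$ followers. For a homogeneous platoon, let

$$h^*=\phi+\theta(\tau,U,\nu),\qquad h^\circ=\phi+\theta(\tau,U/2,\nu).$$

## 3. Cooperative control law based on symbol decoding

The first follower converts the leader's motion into symbols $b_0,b_1,\dots$. Fix $A>U_0$, $L>0$ and $c\in\mathbb R$. The follower simulates a virtual vehicle

$$\ddot q=Ab_k\ \text{ on }[kL,(k+1)L),\qquad q=0\ \text{ on }(-\infty,0], \tag{5}$$

with $\dot q(0)=0$. Set

$$\mu=\nu_1^v+\kappa\nu_1^p,\qquad S=2\mu+2AL,\qquad R=S+|c|A,$$

where $\kappa>0$ is small enough that $2\kappa R<A-U_0$. At time $kL$, the follower evaluates

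$$\hat s_k=m_1^v-\dot q+\kappa\,(m_1^p-q-c\dot q). \tag{6}$$

The *binary* encoder takes $b_k=1$ if $\hat s_k\ge0$, and $b_k=-1$ otherwise. The *ternary* encoder takes $b_k=\operatorname{sgn}\hat s_k$ if $|\hat s_k|>\mu$, and $b_k=0$ otherwise.

For a homogeneous platoon with $h>\phi$, choose $A=U$, $L=h-\phi$ and $c=h-\phi-\tau$. Follower $i$ applies

$$u_i(t)=Ub_{i,k}\ \text{ on }[t_{i,k},t_{i,k}+L),\qquad t_{i,k}=(i-1)h+kL, \tag{7}$$

and $u_i=0$ before $t_{i,0}$. Here $b_{1,k}=b_k$.

Each follower $i\ge2$ runs a copy of its predecessor's model, driven by the symbols decoded so far. Let $\bar m_{i,k}$ be the position and velocity of this copy at time $t_{i,k}$ when the $k$th symbol is set to zero. The follower selects the symbol $b_{i,k}$ of the alphabet for which both components of

$$m_i(t_{i,k})-\bar m_{i,k}-b_{i,k}\,U\big(\psi_\tau(L),\dot\psi_\tau(L)\big) \tag{8}$$

lie within the noise bounds. Under the conditions of Theorem 2, exactly one symbol passes this test. The copy then reproduces the predecessor's state, including its acceleration, without error.

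## 4. String stability analysis of vehicle platoon

For $U>U_0$, denote

$$K(U)=\frac{U_0(U+U_0)}{2(U-U_0)} .$$

The first theorem applies to every controller.

**Theorem 1.** *Let Assumption 1 hold. Fix any on-board laws and any $n\ge1$.*

*(a) The worst-case total error satisfies*

$$\sup_{\text{scenarios}}\sum_{i=1}^n\|e_i\|\ \ge\ K(U_n)(D_n-\tau_0)_+^2-\frac{U_0}{2}\Big(\tau_0^2+\sum_{i=1}^nh_i^2\Big).$$

*(b) For each $V>0$ there is a scenario, in which the leader changes its velocity once by $V$ or $-V$, such that*

$$\sum_{i=1}^n\|e_i\|\ \ge\ V\Big(D_n-\tau_0-\frac{V}{2U_0}\Big).$$

*(c) If the laws are quiet, (b) holds with every $\theta_i$ replaced by $\theta(\tau_{i-1},U_{i-1}/2,\nu_i)$.*

Appendix A contains the proof.

**Theorem 2.** *Consider a homogeneous platoon with $U_0<U$ and $h>h^*$, under the binary law (5)–(8). In every scenario, $u_i(t)=u_{i-1}(t-h)$ for $i\ge2$, and*

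$$\|e_1\|\le \frac R\kappa+U(\phi+\tau)(\phi+\tau+h),\qquad \|e_i\|\le \frac{Uh^2}{2}\ \ (i\ge2),\qquad e_i(t)=e_{i-1}(t-h)\ \ (i\ge3).$$

*If $h>h^\circ$, the same holds for the ternary law, which is quiet.*

Appendix B contains the proof.

**Remark 1.** From the second follower on, errors pass down the platoon unchanged, so they are not amplified in any $\mathcal L_p$ norm. The noises of these followers have no effect on the motion. The binary law keeps switching while the leader cruises. Theorems 1(c) and 2 give the cost of forbidding this: the infimal headway for quiet laws is $h^\circ$.

A different law covers heterogeneous platoons, the boundary case $h=h^*$ and headways below $h^*$. In it, short pulses carry the symbols down the platoon separately from the maneuver that they describe.

**Theorem 3.** *Let Assumption 1 hold. For any $0<K_-<K(\overline U)$ and $K_+>K(\underline U)$, there is a constant $C$ such that*

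$$K_-\Lambda_N-C\ \le\ E_N\ \le\ K_+\Lambda_N+C\qquad\text{for all }N. \tag{9}$$

*Hence the platoon is string stabilizable if and only if $\sup_n D_n/\sqrt n<\infty$, and in that case one sequence of laws works for all $N$. A homogeneous platoon is string stabilizable if and only if $h\ge h^*$, and it satisfies*

$$\lim_{N\to\infty}E_N/N=K(U)(h^*-h)_+^2 .$$

Appendix C contains the proof.

**Remark 2.** Since $\psi_\tau(t)\le t^3/(6\tau)$ and $\dot\psi_\tau(t)\le t^2/(2\tau)$,

$$h^*-\phi\ \ge\ \min\big\{(6\tau\nu^p/U)^{1/3},\ (2\tau\nu^v/U)^{1/2}\big\}.$$

The ratio of the two sides tends to one as the noises vanish. For $\phi=0$, an arbitrarily small headway is therefore possible in the noise-free limit, in agreement with Liu et al. A headway $h$ requires distance accuracy of order $h^3$ or velocity accuracy of order $h^2$.

**Remark 3.** Suppose that the leader is restricted to $|v_0|\le V$ and that $h<h^*$. A homogeneous platoon can keep its errors bounded by driving at a headway $h'>h^*$. Indeed, Theorem 2 and Lemma 3 give $\|e_i\|\le(h'-h)(V+2R)+Uh'^2/2$ for $i\ge2$. By Theorem 1(b), the average of $\|e_1\|,\dots,\|e_N\|$ reaches $(h^*-h)V-O(1/N)$ under every law. So, to leading order in $V$, a long platoon cannot do better than to raise its headway to $h^*$.

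**Remark 4.** Identical linear laws cannot respect the input bound for all $N$, at any headway. Let such a law, without saturation, give $p_i=G(s)p_{i-1}+W(s)\xi_i^p$ when $\xi_i^v=0$. Suppose that $G$ and $W$ are real and exponentially stable, with $G(0)=W(0)=1$. This covers every stabilizing tuning of the law of Liu et al.

The distance noise of follower $N-k$ reaches $a_N$ through $s^2WG^k$. Near zero we have $|G(j\omega)|^2\ge1-C\omega^2$. The gain of this path at $\omega=k^{-1/2}$ is therefore at least $c_0/k$ for large $k$, with $c_0>0$. Sinusoidal noises whose responses peak at a common late time then give $\|u_N\|\ge\|a_N\|\ge c_0\nu^p\log N-O(1)$.

In Theorem 2, each follower $i\ge2$ tracks a predecessor that uses the full input bound. The next result shows that this requires more knowledge of the predecessor than its input bound. It also shows that the hypothesis $U_0<U$ cannot be dropped.

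**Proposition 1.** *Let $U_1=U_0$ and $\nu_1^p,\nu_1^v>0$. For every $h_1\ge0$ and every on-board law, $e_1$ is unbounded in some scenario.*

The proof is at the end of Appendix A.

## 5. Robustness against parameter uncertainties and disturbances

Let the followers have common values of $\tau,\phi,U,h,\nu$, and replace their acceleration equation by

$$\dot a_i=\big(1/\tau+\epsilon_i(t)\big)\big(w_i-a_i+\zeta_i(t,w_i)\big),\qquad |\epsilon_i|\le\bar\epsilon<1/\tau,\quad |\zeta_i|\le Z<U-U_0. \tag{10}$$

The unknown functions $\epsilon_i$ and $\zeta_i$ are measurable in $t$, and $\zeta_i$ is continuous in its second argument. They are now part of the scenario. Constant $\epsilon_i$ is the uncertainty considered by Liu et al. The term $\zeta_i$ stands for a bounded residual of feedback linearization, such as one caused by road slope or an error in the mass. The laws may be any causal feedbacks of $m_i,v_i,a_i$ that respect the input bound and give a well-posed closed loop.

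**Theorem 4.** *Consider the platoon with followers (10).*

*(a) Let $\phi=0$, $\tau_s=(1/\tau-\bar\epsilon)^{-1}$ and $h_r^*=\theta(\tau_s,U-Z,\nu)$. The platoon is string stabilizable if $h>h_r^*$, and it is not if $h<h_r^*$.*

*(b) Let $\phi\ge0$ and $h>h^*$. The platoon is string stabilizable whenever $\bar\epsilon$ and $Z$ are below a positive bound that does not depend on $N$.*

Appendix D contains the proof.

## 6. Numerical example

The following values come from the formulas above. We take $\tau=0.1$ s, $\phi=0.2$ s and $\nu^v=0.005$ m/s from the simulations of Liu et al. We add $\nu^p=0.1$ m, $U=3$ m/s² and $U_0=2$ m/s². Then $h^*\approx0.2188$ s and $h^\circ\approx0.2270$ s.

For $h=0.22$ s we have $L=0.02$ s and $U\dot\psi_\tau(L)\approx0.0056>\nu^v$. The choice $\kappa=0.9$ gives $R=0.55$ and $2\kappa R=0.99<U-U_0$. Theorem 2 then guarantees $\|e_1\|\le1.08$ m, and $\|e_i\|\le0.073$ m for every $i\ge2$. For $h=0.1$ s, Theorem 3 gives $E_N\approx0.071N$ m for large $N$.

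Without input delay, $h^*\approx0.019$ s. It rises to about $0.094$ s if $\nu^v=0.1$ m/s.

## 7. Conclusion

With bounded inputs, bounded sensing noise costs a long platoon as much headway as an additional delay $\theta$. No on-board law avoids this cost, and decoding the predecessor's motion incurs no more.

The laws were built to locate this limit. They use full-amplitude inputs without regard to comfort, and they keep the errors bounded rather than driving them to zero. They also need a common clock and a known initial equilibrium. We have not determined the threshold with noisy measurements of a vehicle's own velocity, or with large uncertainties and an input delay together.

## Appendix A. Proofs of Theorem 1 and Proposition 1

Let $y_i$ be the double integral of $w_i$. By (1),

$$p_i=\pi_{\tau_i}*y_i,\qquad (p_i,v_i)(t)=\int_{-\infty}^t(\dot\psi_{\tau_i},\ddot\psi_{\tau_i})(t-\lambda)\,w_i(\lambda)\,d\lambda,\qquad |a_i|\le U_i. \tag{A.1}$$

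**Lemma 1.** *Fix on-board laws. One can assign admissible noises to every leader input so that the following holds. If two leader inputs agree before time $t_0$, the resulting trajectories of vehicle $n$ agree up to time $t_0+T_n$.*

**Proof.** For $i=1,2,\dots$ in turn, define

$$\xi_i(t)=-\int_{t-\theta_i}^t(\dot\psi_{\tau_{i-1}},\ddot\psi_{\tau_{i-1}})(t-\lambda)\,w_{i-1}(\lambda)\,d\lambda .$$

This is not circular, because $w_{i-1}$ does not depend on $\xi_i$. The kernels are nonnegative, so (4) gives

$$|\xi_i^p|\le U_{i-1}\psi_{\tau_{i-1}}(\theta_i)\le\nu_i^p,\qquad |\xi_i^v|\le U_{i-1}\dot\psi_{\tau_{i-1}}(\theta_i)\le\nu_i^v.$$

By (3) and (A.1), $m_i(t)$ depends only on the values of $w_{i-1}$ before $t-\theta_i$. If two versions of $w_{i-1}$ agree before $t'$, the corresponding versions of $w_i$ therefore agree before $t'+\theta_i+\phi_i$. Induction completes the proof. ∎

**Lemma 2.** *Let $G_n=\tau_0+H_n$ and $\Pi_n=\pi_{\tau_0}*\pi_{h_1}*\dots*\pi_{h_n}$. In every scenario,*

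$$\|\Pi_n*y_0-p_n\|\le\sum_{i=1}^n\|e_i\|, \tag{A.2}$$

*and the function $x(t)=y_0(t-G_n)-p_n(t)$ satisfies*

$$\|x\|\le\sum_{i=1}^n\|e_i\|+\frac{U_0}2\Big(\tau_0^2+\sum_{i=1}^nh_i^2\Big). \tag{A.3}$$

**Proof.** Equation (2) gives $p_i=\pi_{h_i}*(p_{i-1}-e_i)$. Convolution with a probability measure does not increase $\|\cdot\|$, so iteration gives (A.2). The measure $\Pi_n$ has mean $G_n$ and variance $\tau_0^2+\sum h_i^2$. Expanding $y_0$ about $t-G_n$ and using $|\ddot y_0|\le U_0$ gives (A.3). ∎

**Proof of Theorem 1.** (a) Let $B$ be the supremum over scenarios of the right side of (A.3), and put $D=D_n-\tau_0=T_n-G_n$. We may assume that $B<\infty$ and $D>0$. It suffices to show $B\ge K(U_n)D^2$. We use the noises of Lemma 1.

Let $x^+$ correspond to $u_0=U_0$ on $[0,\infty)$, and fix $\eta>0$. Since $x^+$ is bounded, there is $t_*\ge T_n$ with $\dot x^+(t_*)\le\eta$. Let $x^-$ correspond to the leader input that switches from $U_0$ to $-U_0$ at $t_0=t_*-T_n$.

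The two trajectories of vehicle $n$ agree up to $t_*$, while the two versions of $y_0(t)$ differ by $U_0(t-t_0)_+^2$. Since $t_*-G_n=t_0+D$,

$$x^-(t_*)\le B-U_0D^2,\qquad \dot x^-(t_*)\le\eta-2U_0D .$$

For $t\ge t_*$ we have $\ddot x^-=-U_0-a_n\le U_n-U_0$. With $\lambda=2U_0D/(U_n-U_0)$, it follows that

$$-B\le x^-(t_*+\lambda)\le B-U_0D^2-\frac{2U_0^2D^2}{U_n-U_0}+\eta\lambda .$$

Letting $\eta\to0$ gives $B\ge K(U_n)D^2$.

(b) Take $u_0=\pm U_0$ on $[0,V/U_0)$ and zero afterwards, again with the noises of Lemma 1. For all real $t$ we have $\pm y_0(t)\ge V(t-V/(2U_0))$. Hence

$$\pm(\Pi_n*y_0)(T_n)\ge V\big(T_n-G_n-V/(2U_0)\big). \tag{A.4}$$

The value $p_n(T_n)$ is the same for both signs. Choose the sign for which $\pm p_n(T_n)\le0$ and apply (A.2).

(c) Write $\theta_i^\circ$ and $T_i^\circ$ for the modified times, with $T_0^\circ=0$, and take the positive leader input of (b). We choose the noises inductively so that $w_i=0$ before $T_i^\circ$.

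Suppose that this holds for $i-1$. Up to time $T_{i-1}^\circ+\theta_i^\circ$, the signal $\frac12(p_{i-1},v_{i-1})$ lies within the noise bounds, by (A.1) and (4). Let $\xi_i$ be its negative up to that time, and zero afterwards. On this interval $m_i=\frac12(p_{i-1},v_{i-1})$, which follower $i$ could also observe in a scenario with $u_0\equiv0$. Quietness and causality force $u_i=0$ there, which completes the induction.

Thus $p_n(T_n^\circ)=0$. Apply (A.2), and (A.4) with $T_n^\circ$ in place of $T_n$. ∎

**Proof of Proposition 1.** Suppose that $e_1$ is bounded in every scenario. Lemma 2 does not use $U_0<U_1$, so $x(t)=y_0(t-G_1)-p_1(t)$ is bounded in every scenario too. Choose $\delta\in(0,U_0)$ so small that $\theta(\tau_0,\delta,\nu_1)\ge G_1+1$.

In the noise-free scenario with $u_0=U_0-\delta$ on $[0,\infty)$, there is $t_*\ge G_1+1$ with $\dot x(t_*)>-\delta/2$. Now raise $u_0$ to $U_0$ from time $t_*-G_1-1$ on. By the choice of $\delta$, an admissible noise cancels the change in $m_1$ up to $t_*$. In the new scenario $v_1(t_*)$ is unchanged, so $\dot x(t_*)>\delta/2$. Afterwards $\ddot x=U_0-a_1\ge0$. Hence $x$ is unbounded, a contradiction. ∎

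## Appendix B. Proof of Theorem 2

**Lemma 3.** *In every scenario, both encoders give $\|p_0-q-c\dot q\|\le R/\kappa$ and $\|v_0-\dot q\|\le2R$.*

**Proof.** Put $x=p_0-q-c\dot q$ and $s=v_0-\dot q+\kappa x$. Then

$$|\hat s_k-s(kL)|\le\mu,\qquad \dot x=-\kappa x+s-c\ddot q,\qquad \dot s=-\ddot q+a_0+\kappa\dot x .$$

As long as $|s|\le S$, the second relation gives $|x|\le R/\kappa$ and $|\dot x|\le2R$. Consequently $|a_0+\kappa\dot x|\le U_0+2\kappa R<A$.

Suppose that $|s|$ first reaches $S$ at a time $t_1\in(kL,(k+1)L]$. We treat $s(t_1)=S$; the other sign is symmetric. Since $|\dot s|<2A$ before $t_1$, we have $s(kL)>S-2AL=2\mu$. Hence $\hat s_k>\mu$ and $b_k=1$. Then $\dot s<0$ on $(kL,t_1)$, so $s(kL)>S$, a contradiction.

Thus $|s|<S$ and $|x|\le R/\kappa$ for all time. Finally, $|v_0-\dot q|=|s-\kappa x|\le2R$. ∎

**Lemma 4.** *Suppose that $w_{i-1}$ is known before time $t$, and equals $bU_{i-1}$ on $[t,t+\sigma)$. Then $m_i(t+\sigma)$ determines $b\in\{-1,1\}$ if $\sigma>\theta_i$. It determines $b\in\{-1,0,1\}$ if $\sigma>\theta(\tau_{i-1},U_{i-1}/2,\nu_i)$.*

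**Proof.** By (A.1), $m_i(t+\sigma)$ is the sum of a known vector, the vector $bU_{i-1}(\psi_{\tau_{i-1}},\dot\psi_{\tau_{i-1}})(\sigma)$, and the noise. If $b'\ne b$ is also consistent with this measurement, then

$$|b-b'|\,U_{i-1}\psi_{\tau_{i-1}}(\sigma)\le2\nu_i^p,\qquad |b-b'|\,U_{i-1}\dot\psi_{\tau_{i-1}}(\sigma)\le2\nu_i^v.$$

So $\sigma\le\theta(\tau_{i-1},|b-b'|U_{i-1}/2,\nu_i)$, which contradicts the hypothesis in both cases. ∎

**Proof of Theorem 2.** Since $h=L+\phi$, the $k$th symbol of follower $i-1$ enters $w_{i-1}$ exactly on $[t_{i,k}-L,t_{i,k})$. Lemma 4 with $\sigma=L$, and induction on $i$ and $k$, show that (8) selects $b_{i,k}=b_k$.

Hence $u_i(t)=u_{i-1}(t-h)$ and $p_i(t)=p_{i-1}(t-h)$ for $i\ge2$. This gives $e_i(t)=e_{i-1}(t-h)$ for $i\ge3$. For $i\ge2$, it also gives

$$|e_i(t)|=|p_i(t+h)-p_i(t)-hv_i(t)|\le Uh^2/2.$$

For the first follower, let $X$ be $\phi$ plus a random variable with distribution $\pi_\tau$. Then $\mathbb EX=\phi+\tau$ and $\mathbb EX^2\le2(\phi+\tau)^2$. Since $u_1=\ddot q$,

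$$p_1(t)+hv_1(t)=\mathbb E\big[q(t-X)+h\dot q(t-X)\big].$$

By Taylor's formula, this differs from $q(t)+c\dot q(t)$ by at most $U(\mathbb EX^2/2+h\,\mathbb EX)$. Lemma 3 now gives the bound on $e_1$.

Finally, let $u_0\equiv0$ under the ternary law. Induction on $k$ gives $q\equiv0$, $|\hat s_k|\le\mu$ and $b_k=0$. So this law is quiet. ∎

## Appendix C. Proof of Theorem 3

In this appendix, $O(1)$ denotes a quantity bounded independently of $i$, $N$, $t$, the scenario and the number $\Lambda$ introduced below.

**Lower bound.** Apply Theorem 1(a) at an index $n$ that attains $\Lambda_N$, and divide by $n$. Since $K$ is decreasing,

$$E_N\ge K(\overline U)\big(\sqrt{\Lambda_N}-\tau_0\big)_+^2-O(1)\ge K_-\Lambda_N-O(1).$$

**Parameters.** For the upper bound, fix any $\Lambda\ge\Lambda_N$. Choose $A>U_0$ and $\varepsilon>0$ with

$$A'=(1+2\varepsilon)A<\underline U,\qquad K'=\frac{(1+\varepsilon)A}{2\varepsilon}<K_+ .$$

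This is possible because $K'\to K(\underline U)$ as $A\to U_0$ and $1+2\varepsilon\to\underline U/U_0$.

Let $\bar\tau=\sup_i\tau_i$ and $\sigma_i=\theta_{i+1}+2^{-i}$. The inequality $\dot\psi_\tau(t)\ge t-\tau$ and Assumption 1 show that $\ell=\sup_i\sigma_i$ is finite. Set

$$L=\frac{15\,\overline U\ell}{\underline U-A'}>3\ell .$$

The first follower runs the binary encoder with these values of $A$ and $L$, and with $c=0$. By Lemma 3, $q=p_0+O(1)$.

Define $t_1=\phi_1$ and $t_{i+1}=t_i+\sigma_i+\phi_{i+1}$, so that $t_i\le T_i+1$. We call $[t_i+kL,\,t_i+(k+1)L)$ the $k$th *frame* of follower $i$.

**Reference trajectories.** For $\rho\ge0$, define the extrapolation

$$Q_\rho(t)=(1+\varepsilon)\,q(t-\rho)-\varepsilon\,q(t-\rho-\rho/\varepsilon).$$

Then $Q_0=q$ and $|\ddot Q_\rho|\le A'$. Moreover,

$$|\partial_\rho Q_\rho(t)|=(1+\varepsilon)\,|\dot q(t-\rho)-\dot q(t-\rho-\rho/\varepsilon)|\le2K'\rho .$$

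Therefore

$$\|Q_\rho-Q_{\rho'}\|\le K'\,|\rho^2-\rho'^2|. \tag{C.1}$$

Put

$$\rho_i=(\sqrt\Lambda+1+\bar\tau)\sqrt i,\qquad \bar y_i(t)=Q_{\rho_i}(t-H_i+\tau_i).$$

For $1\le i\le N$ we have $D_i\le\sqrt{\Lambda i}$, and so $\rho_i\ge D_i+1+\tau_i\ge t_i-H_i+\tau_i$. Thus $\bar y_i(t)$ involves $q$ only at times up to $t-t_i$. It follows that $\bar y_i$ vanishes before $t_i$, and that on frame $k$ it is determined by $b_0,\dots,b_k$.

**Inputs.** Let $w_i=0$ before $t_i$. On frame $k$, use the local time $\lambda\in[0,L)$ and set $w_i=\ddot{\bar y}_i+z$, where

$$z(\lambda)=\begin{cases}U_ib_k-\ddot{\bar y}_i,&0\le\lambda<\sigma_i,\\ 0,&\sigma_i\le\lambda<L/3,\\ \alpha,&L/3\le\lambda<2L/3,\\ \beta,&2L/3\le\lambda<L,\end{cases}$$

$$\alpha=-\frac9{L^2}\int_0^{\sigma_i}\Big(\frac{5L}6-\lambda\Big)z\,d\lambda,\qquad \beta=\frac9{L^2}\int_0^{\sigma_i}\Big(\frac L2-\lambda\Big)z\,d\lambda .$$

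Each frame thus opens with the pulse $w_i=U_ib_k$. During the pulse $|z|\le2\overline U$, so

$$|\alpha|,|\beta|\le15\overline U\ell/L=\underline U-A'.$$

Hence $|w_i|\le U_i$ throughout the frame.

The constants $\alpha$ and $\beta$ make $z$ orthogonal on $[0,L)$ to both $\lambda-5L/6$ and $\lambda-L/2$, and hence to all affine functions. Consequently $y_i-\bar y_i$ and its derivative vanish at the ends of every frame, and

$$\|y_i-\bar y_i\|\le\overline UL^2. \tag{C.2}$$

**Causality.** The whole of frame $k$ is determined by $b_0,\dots,b_k$. Follower $i$ must begin to command this frame at time $t_i-\phi_i+kL$, so it suffices that it knows $b_k$ by then.

For $i=1$ this time is $kL$, when the encoder produces $b_k$. Suppose that follower $i$ applies the input above and that follower $i+1$ knows $b_0,\dots,b_{k-1}$. Then follower $i+1$ knows $w_i$ before frame $k$. Since $\sigma_i>\theta_{i+1}$, Lemma 4 gives it $b_k$ at time

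$$t_i+kL+\sigma_i=t_{i+1}-\phi_{i+1}+kL,$$

as required. By induction, these inputs are realized by on-board laws.

**Distance errors.** Taylor's formula, $p_i=\pi_{\tau_i}*y_i$ and (C.2) give

$$p_i(t)=y_i(t-\tau_i)+O(1)=Q_{\rho_i}(t-H_i)+O(1).$$

The last expression is also valid for $i=0$, with $\rho_0=H_0=0$. In addition,

$$p_i(t)+h_iv_i(t)=p_i(t+h_i)+O(1)=Q_{\rho_i}(t-H_{i-1})+O(1).$$

By (2) and (C.1),

$$\|e_i\|\le\|Q_{\rho_{i-1}}-Q_{\rho_i}\|+O(1)\le K'(\sqrt\Lambda+1+\bar\tau)^2+O(1)\le K_+\Lambda+O(1).$$

Taking $\Lambda=\Lambda_N$ proves (9). If $\sup_N\Lambda_N$ is finite, taking $\Lambda$ equal to this supremum gives laws that do not depend on $N$.

In a homogeneous platoon, $D_n=n(h^*-h)+d$ with the constant $d=\theta_1-\theta(\tau,U,\nu)$. Hence $\Lambda_N=N(h^*-h)_+^2+O(1)$. The remaining assertions follow from (9) with $\underline U=\overline U=U$, by letting $K_\pm\to K(U)$. ∎

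## Appendix D. Proof of Theorem 4

**Necessity in (a).** Take $\epsilon_i\equiv-\bar\epsilon$ and $\zeta_i(t,w)=-Zw/U$ for $|w|\le U$. Then (10) becomes (1) with lag $\tau_s$ and input $(1-Z/U)u_i$, whose bound is $U-Z>U_0$. Any laws for (10) induce on-board laws for this platoon. By Theorem 3, it is not string stabilizable if $h<h_r^*$.

**Sufficiency.** Let $\hat\tau=\tau_s$ in (a) and $\hat\tau=\tau$ in (b). Choose $U'>U_0$ slightly below $U-Z$ in (a), and slightly below $U$ in (b). By continuity of $\theta$, this can be done so that, for all small $\delta>0$,

$$h>\phi+\theta(\hat\tau,U',\nu'),\qquad \nu'=(\nu^p+2\delta,\ \nu^v+2\delta).$$

Each follower simulates a reference vehicle $(\hat p_i,\hat v_i,\hat a_i)$ of the form (1), with lag $\hat\tau$, delay $\phi$ and input bound $U'$. Its input $\hat u_i$ is given by the law of Theorem 2 for the noise bounds $\nu'$, fed with $m_i$. Write $\tilde p=p_i-\hat p_i$, and define $\tilde v$ and $\tilde a$ likewise.

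It suffices to find a local feedback that keeps $|\tilde p|,|\tilde v|\le2\delta$ for every reference input with $|\hat u_i|\le U'$. For $i\ge2$, the signal $m_i$ is then a measurement of the preceding reference vehicle with noise bounds $\nu'$. Theorem 2 therefore applies to the reference platoon, and the true distance errors differ from its errors by at most $(4+2h)\delta$.

*Case (a).* We use a sliding-mode feedback with a boundary layer, as in Slotine and Sastry (1983):

$$u_i=-U\,\mathrm{sat}(2g/\delta),\qquad g=\tilde a+2\tilde v+\tilde p .$$

We have $\tilde v+\tilde p=\pi_1*g$ and $\tilde p=\pi_1*\pi_1*g$. As long as $|g|\le\delta$, it follows that $|\tilde p|\le\delta$, $|\tilde v|\le2\delta$ and $|\tilde a|\le4\delta$.

During that time, suppose that $g\in[\delta/2,\delta]$. Then $u_i=-U$, and

$$u_i+\zeta_i-\hat a_i\le-(U-Z)-\hat a_i<0.$$

Since $1/\tau_s\le1/\tau+\epsilon_i<2/\tau$,

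$$\dot{\tilde a}\le\frac{-(U-Z)-\hat a_i}{\tau_s}+\frac{8\delta}\tau-\frac{\hat u_i-\hat a_i}{\tau_s}.$$

Therefore

$$\dot g\le-\frac{U-Z-U'}{\tau_s}+\Big(\frac8\tau+10\Big)\delta,$$

which is negative for small $\delta$. The case $g\in[-\delta,-\delta/2]$ is symmetric. Since $g(0)=0$, $|g|$ never reaches $\delta$.

*Case (b).* Let

$$u_i=U\,\mathrm{sat}\big((\hat u_i-2\gamma\tilde v-\gamma^2\tilde p)/U\big),\qquad \gamma>0.$$

Since $|a_i|\le U+Z$, equation (10) can be written as

$$\tau\dot a_i=-a_i+w_i+d_i,\qquad |d_i|\le\bar d=Z+2\tau\bar\epsilon(U+Z).$$

As long as $|2\gamma\tilde v+\gamma^2\tilde p|\le U-U'$, the saturation is inactive. The tracking error then obeys a linear retarded equation with input $d_i$, zero initial data and characteristic function

$$s^2(\tau s+1)+(2\gamma s+\gamma^2)e^{-\phi s}.$$

Substituting $s=\gamma z$ and dividing by $\gamma^2$ gives $z^2(1+\tau\gamma z)+(2z+1)e^{-\phi\gamma z}$. A zero with $\operatorname{Re}z\ge0$ must satisfy $|z|^2\le2|z|+1$, and so $|z|\le3$. On this half-disc the function tends uniformly to $(z+1)^2$ as $\gamma\to0$, and $|z+1|\ge1$ there.

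For a fixed small $\gamma$, the linear equation is therefore exponentially stable. Thus $|\tilde p|,|\tilde v|\le M\bar d$, where $M$ depends only on $\tau,\phi,\gamma$. Take $\bar\epsilon$ and $Z$ so small that $M\bar d\le2\delta$ and $(2\gamma+\gamma^2)M\bar d<U-U'$. By continuity, the saturation never becomes active, and the required bounds hold for all time. ∎
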